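# Gray-Box Optimization with Many Outputs: Minimax Regret for Least-Squares Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the regret of sequential gray-box optimization depends on the number of measured outputs when the loss is a sum of squares. The model has $k$ noisy outputs that are linear in $m$ known features, so that $mk$ parameters are unknown. Existing guarantees are of order at least $\sqrt{mkN}$ over $N$ steps. We show that, up to logarithmic factors, the minimax regret is $\min\{N,m\sqrt{N+mk}\}$. Near-optimal actions can therefore be found long before the model can be estimated. For convex problems, the minimax regret is the smaller of this quantity and $(m^2N(N+k))^{1/3}$, and the second rate is attained by measurement feedback. We also determine the minimax regret for the unsquared distance on general action sets. Finally, we prove that optimism over the least-squares confidence ellipsoid is suboptimal by a factor $\sqrt k$.

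**Keywords:** gray-box optimization, high-dimensional outputs, quadratic functional estimation, minimax regret

## 1 Introduction

In calibration, optical design and iterative learning control, a single experiment returns a whole spectrum, image or trajectory. Its quality is often the squared distance of this response from a target. A gray-box method models the response and evaluates the known loss on the model (Astudillo and Frazier, 2019). The number of modeled outputs can exceed the number of experiments by orders of magnitude (Maddox et al., 2021).

Baumgärtner, Simpson and Diehl (2026) propose an optimistic method for parametric gray-box problems. In an example with two outputs and a sum-of-squares loss, they note two opposing effects: modeling the outputs takes more parameters than modeling the objective, but each experiment also supplies more measurements. This raises the question of what additional outputs actually cost.

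We study this question for problems of the form

$$\min_{u\in\mathcal U}\ \varphi(u):=c(u)+\|Bu\|^2,\qquad y_n=Bu_n+v_n. \tag{1}$$

The action set $\mathcal U\subset\mathbb R^m$ and the action cost $c$ are known. The matrix $B\in\mathbb R^{k\times m}$ is unknown, and $y_n$ is the noisy response to the action $u_n$.

After $N$ measurements with unit noise, the least-squares prediction of $Bu$ has squared error of order $mk/N$. Methods that evaluate the loss on an estimated model inherit this error. However, most of the error is orthogonal to every possible output, and it nearly cancels in an inner product of two independent estimates. We turn this observation into two methods and prove that no policy improves on them by more than logarithmic factors.

### 1.1 Related Work

For (1), the regret bound of Baumgärtner et al. (2026) is $\tilde O(mk\sqrt N)$. The multi-task bound of Chowdhury and Gopalan (2021) specializes to $\tilde O(m\sqrt{kN})$. The best dimension dependence known to us is $\tilde O(\sqrt{m(m+k)N})$, which results from the spectral-norm confidence sets that Kakade et al. (2020) use for episodic control. These results cover much more general losses than ours, but they are vacuous unless $N\gtrsim mk$.

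Our first method follows the pattern of phased elimination with optimal designs (Lattimore and Szepesvári, 2020, Chapter 22). Plevrakis and Hazan (2020) use elimination for a known convex loss of an unknown linear map, with a plug-in estimate of the objective. We use cross products instead, as is common in high-dimensional testing (Chen and Qin, 2010). It is classical that a squared norm in $\mathbb R^k$ can be detected with order $\sqrt k$ samples (Baraud, 2002); see Kong and Valiant (2018) for a regression counterpart. Our second method is the gradient update of iterative learning control, whose regret under model mismatch is studied by Balta et al. (2022). Its analysis uses the proximal argument of Duchi et al. (2010).

Our general lower bound uses priors with matching moments, following Lepski et al. (1999) and Cai and Low (2011). A related lower bound for estimating the optimal value of a linear bandit appears in arXiv:2612.11476.

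Our convex lower bound adapts the hidden tube of Rajaraman and Han (2026), studied further by Nguyen and Do (2026). We take from their work the idea that locating the minimizer requires exploring many directions, which in turn requires learning an unknown linear relation. Their learner observes one scalar, and a soft maximum masks the signal. Here the objective is quadratic and every output is observed, so a different information argument is needed.

### 1.2 Contribution

The main contribution is Theorem 3, which gives matching upper and lower bounds on the regret in $N$, $m$ and $k$. It has three consequences for the squared loss:

- For $N\ge mk$, the minimax regret is that of a linear bandit with a single output.
- Small average regret requires, and is achieved with, about $m^2+m^{3/2}\sqrt k$ experiments.
- Convexity lowers this number to $m^2+m\sqrt k$. This gain is statistical, since computation is unrestricted in both cases.

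In contrast, the optimistic method can incur linear regret until $N$ is of order $m^2k$ (Proposition 13).

### 1.3 Outline

Section 2 defines the minimax regret and states the main result. Section 3 derives confidence bounds for the objective, and Section 4 presents the two methods. Section 5 proves the upper and lower bounds. Section 6 treats the optimistic method, Section 7 gives examples, and Section 8 concludes.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|x\|_\Lambda^2=x^\top\Lambda x$. The relations $\lesssim$ and $\gtrsim$ hide universal constants. KL and TV denote relative entropy and total variation distance. Time steps are $n=0,\dots,N-1$.

## 2 Problem statement

A *problem* consists of a nonempty compact set $\mathcal U\subset\mathbb R^m$ and a continuous function $c:\mathcal U\to[0,1]$. It is *convex* if both $\mathcal U$ and $c$ are convex.

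We identify each action with its feature vector. In the notation of Baumgärtner et al. (2026), the model is then $A(u)=I_k\otimes u^\top$, with $n_z=k$ and $n_\theta=mk$. A tracking loss $\|z-z_{\rm ref}\|_W^2$ with $0\preceq W\preceq I$ is covered by appending a constant feature and replacing $y_n$ by $W^{1/2}(y_n-z_{\rm ref})$.

**Assumption 1 (Subgaussian noise).** Given the past and $u_n$, we have $\mathbb E\exp(w^\top v_n)\le\exp(\|w\|^2/2)$ for all $w\in\mathbb R^k$.

**Assumption 2 (Bounded objective).** The matrix $B$ is *admissible*, meaning that $\varphi\le1$ on $\mathcal U$.

Both assumptions are in force throughout. The noise covariance need not be known. Let $u^\star$ minimize $\varphi$, and put $\varphi^\star=\varphi(u^\star)$. We consider the regrets

$$R_N=\sum_{n<N}\big(\varphi(u_n)-\varphi^\star\big),\qquad D_N=\sum_{n<N}\Big(\sqrt{\varphi(u_n)}-\sqrt{\varphi^\star}\Big).$$

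For $c=0$, the second is the regret for the distance loss $\|z\|$. The minimax regret is

$$\mathcal R=\sup_{(\mathcal U,c)}\ \inf_{\text{policy}}\ \sup_{B,\text{ noise}}\ \mathbb E[R_N],$$

where policies may be randomized. We define $\mathcal R_{\rm cvx}$ by restricting to convex problems, and $\mathcal D$ by replacing $R_N$ with $D_N$ in $\mathcal R$.

**Theorem 3 (Minimax regret).** Let $m\ge2$, $k\ge1$ and $N\ge16$. Up to a factor $O(\log^2(mN))$ in either direction,

$$\begin{aligned}
\mathcal R&\approx\min\big\{N,\ m\sqrt{N+mk}\big\},\\
\mathcal R_{\rm cvx}&\approx\min\big\{N,\ m\sqrt{N+mk},\ (m^2N(N+k))^{1/3}\big\},\\
\mathcal D&\approx\min\big\{N,\ m^{3/4}(m+k)^{1/4}\sqrt N\big\}.
\end{aligned}$$

The lower bounds hold with independent $\mathcal N(0,I_k)$ noise. The lower bound on $\mathcal R_{\rm cvx}$ loses no logarithmic factor.

The proof is completed in Section 5.5.

## 3 Cross-product estimation and confidence bounds for the objective

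Let $\mathcal V\subset\mathcal U$ be compact and let $T\ge2m$. Lemma 14 provides a *design* $x_1,\dots,x_T\in\mathcal V$ such that $\Lambda=\sum_ix_ix_i^\top$ satisfies

$$\|u\|^2_{\Lambda^{-1}}\le 2m/T\qquad\text{for all }u\in\mathcal V. \tag{2}$$

Here and below we work in the span of $\mathcal V$. One pass through the design gives the least-squares estimate

$$\hat B=\sum_i y_ix_i^\top\Lambda^{-1}=B+G\Lambda^{-1/2},\qquad G=\sum_i v_ix_i^\top\Lambda^{-1/2}.$$

For any fixed matrix $F$, we have $\sum_i\|F\Lambda^{-1/2}x_i\|^2=\|F\|_{\mathrm F}^2$. Conditionally on all data before the pass, Assumption 1 therefore yields

$$\mathbb E\exp\big(\operatorname{tr}(F^\top G)\big)\le\exp\big(\|F\|_{\mathrm F}^2/2\big). \tag{3}$$

A second pass gives $\hat B'=B+G'\Lambda^{-1/2}$. We estimate the objective by

$$\hat\varphi(u)=\max\big\{0,\ c(u)+(\hat Bu)^\top\hat B'u\big\}. \tag{4}$$

For $L>0$, put $\bar m=m+L$ and

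$$H=m\sqrt{\bar m(k+\bar m)},\qquad \alpha=\frac{288\,m\bar m}{T},\qquad \beta=\frac{288\,H}{T},\qquad \Psi(f)=f+\sqrt{\alpha f}+3\beta .$$

Note that $\alpha\le\beta$ and that $\Psi$ is increasing.

**Theorem 4 (Confidence bound for the objective).** With probability at least $1-4e^{-L}$, all $u\in\mathcal V$ satisfy

$$\hat\varphi(u)\le\Psi(\varphi(u))\qquad\text{and}\qquad\varphi(u)\le\Psi(\hat\varphi(u)).$$

*Proof.* Let $P$ be the orthogonal projector onto the range of $B$, which has rank at most $m$. We apply Lemma 15 four times, the last time conditionally on the first pass. With the stated probability,

$$\|PG\|,\ \|PG'\|\le6\sqrt{\bar m},\qquad\|G\|\le6\sqrt{k+\bar m},\qquad\|G^\top G'\|\le6\sqrt{\bar m}\,\|G\|.$$

Let $w=\Lambda^{-1/2}u$. Using $Bu=PBu$, $\|Bu\|^2\le\varphi(u)$ and (2), we obtain

$$|\hat\varphi(u)-\varphi(u)|\le|(Bu)^\top(G+G')w|+|w^\top G^\top G'w|\le\sqrt{\alpha\varphi(u)}+\beta .$$

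This gives the first inequality. It also gives $\sqrt\varphi\le\sqrt\alpha+\sqrt{\hat\varphi+\beta}\le\sqrt{\hat\varphi}+2\sqrt\beta$. Substituting this bound into the right-hand side proves the second inequality. ∎

The factor $\alpha$ that multiplies the objective does not depend on $k$. The number of outputs enters only through $\beta$, and only by its square root.

## 4 Two Methods for Problems with Many Outputs

The first method applies to every problem. We write $\Psi^i$ for the $i$-fold composition of $\Psi$.

**Definition 5 (Cross-product elimination).** Given $\delta\in(0,1)$, let $L=\log(4N/\delta)$ and $\mathcal U_1=\mathcal U$. In phase $j=1,2,\dots$, play a design of size $T_j=2^jm$ for $\mathcal U_j$ twice. With $\hat\varphi_j$ and $\Psi_j$ as in Section 3, set

$$\mathcal U_{j+1}=\Big\{u\in\mathcal U_j:\ \hat\varphi_j(u)\le\Psi_j^2\big(\min_{\mathcal U_j}\hat\varphi_j\big)\Big\}.$$

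The second method is for convex problems. It estimates $B$ once, and then uses the current measurement as the second factor of the cross product.

**Definition 6 (Measurement feedback).** Let $X=(m^2N(N+k))^{1/3}$ and $T=\max\{2m,\lceil X\rceil\}$. Play a design of size $T$ for $\mathcal U$ once and compute $\hat B$. Starting from any $u_T\in\mathcal U$, set

$$g_n=2\hat B^\top y_n,\qquad u_{n+1}=\arg\min_{u\in\mathcal U}\ c(u)+g_n^\top u+\frac1{2\eta}\|u-u_n\|_{\Lambda^{-1}}^2,$$

where $\eta=\sqrt{m/(TN(T+mk))}$.

Both methods stop after $N$ steps. We assume that their optimization subproblems are solved exactly.

## 5 Regret Analysis

### 5.1 Upper bounds

**Theorem 7 (Regret of cross-product elimination).** With probability at least $1-\delta$,

$$R_N\lesssim\sqrt{m\bar m\,\varphi^\star N}+H\log N,\qquad D_N\lesssim\sqrt{HN}.$$

*Proof.* There are at most $N$ phases, so the conclusion of Theorem 4 holds in all completed phases with probability at least $1-\delta$. We work on this event.

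Suppose $u^\star\in\mathcal U_j$, and let $\hat u$ minimize $\hat\varphi_j$ on $\mathcal U_j$. Then

$$\hat\varphi_j(u^\star)\le\Psi_j(\varphi^\star)\le\Psi_j(\varphi(\hat u))\le\Psi_j^2(\hat\varphi_j(\hat u)).$$

Thus $u^\star$ is never eliminated. Every $u\in\mathcal U_{j+1}$ satisfies

$$\varphi(u)\le\Psi_j^3(\hat\varphi_j(\hat u))\le\Psi_j^3(\hat\varphi_j(u^\star))\le\Psi_j^4(\varphi^\star).$$

Since $\sqrt{\Psi_j(f)}\le\sqrt f+2\sqrt{\beta_j}$, it follows that

$$\sqrt{\varphi(u)}-\sqrt{\varphi^\star}\le8\sqrt{\beta_j},\qquad\varphi(u)-\varphi^\star\le4\sqrt{\alpha_j\varphi^\star}+24\beta_j .$$

The first phase costs at most $\min\{N,4m\}$. Phase $j+1$ has at most $4T_j$ steps and begins only if $2T_j\le N$. It contributes $O(\sqrt{m\bar m\varphi^\star T_j}+H)$ to $R_N$ and $O(\sqrt{HT_j})$ to $D_N$. Summing over the geometric sequence $T_j$ gives the result. ∎

**Theorem 8 (Regret of measurement feedback).** For every convex problem,

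$$\mathbb E[R_N]\lesssim(m^2N(N+k))^{1/3}.$$

*Proof.* The claim is trivial if $X\ge N$. Otherwise $N>m^2$, so $X>m^2\ge2m$ and $T=\lceil X\rceil\le N$.

Let $J=B\Lambda^{1/2}+G$. The noise has conditional mean zero and covariance at most $I$, and $\|Bu\|\le1$ on $\mathcal U$. Hence

$$\mathbb E\|g_n\|_\Lambda^2=4\,\mathbb E\|J^\top y_n\|^2\le8\,\mathbb E\|J\|_{\mathrm F}^2=8\Big(\sum_i\|Bx_i\|^2+\mathbb E\|G\|_{\mathrm F}^2\Big)\le8(T+mk).$$

Strong convexity of the update and Young's inequality give

$$g_n^\top(u_n-u^\star)+c(u_{n+1})-c(u^\star)\le\frac{\|u_n-u^\star\|^2_{\Lambda^{-1}}-\|u_{n+1}-u^\star\|^2_{\Lambda^{-1}}}{2\eta}+\frac\eta2\|g_n\|_\Lambda^2 .$$

Convexity of $\|Bu\|^2$ gives

$$\|Bu_n\|^2-\|Bu^\star\|^2\le\mathbb E\big[g_n^\top(u_n-u^\star)\mid\text{past}\big]-2(Bu_n)^\top G\Lambda^{-1/2}(u_n-u^\star).$$

By (2), $\|u_n-u^\star\|^2_{\Lambda^{-1}}\le8m/T$. The last term is therefore at most $2\|PG\|\sqrt{8m/T}$ in absolute value, and Lemma 15 gives $\mathbb E\|PG\|^2\le40m$.

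We sum over $T\le n<N$. Replacing $c(u_{n+1})$ by $c(u_n)$ in the sum costs at most one, so

$$\mathbb E[R_N]\le T+1+8\sqrt{\frac{mN(T+mk)}T}+\frac{36\,mN}{\sqrt T}\lesssim T+m\sqrt{\frac{N(N+k)}T}\lesssim X.\qquad∎$$

### 5.2 Information carried by an unknown output direction

For the rest of Section 5 the noise is standard Gaussian. We draw $B$ at random and pad unused coordinates with zeros. If, with probability at least $p$, the matrix is admissible and the regret is at least $r$, then some admissible matrix has expected regret at least $pr$.

We use the following bound of Davidson and Szarek (2001). For $h\ge d$, with probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $h\times d$ matrix lie in

$$\big[\sqrt h-\sqrt d-t,\ \sqrt h+\sqrt d+t\big]. \tag{5}$$

The next lemma handles the adaptivity of the policy in all our constructions.

**Lemma 9 (One unknown direction).** Let $Z\sim\mathcal N(0,I_h)$ and $\tau\in[0,1]$. A procedure chooses real numbers $p_n,q_n$ from its past observations and from independent auxiliary randomness. It then observes $(p_n+\tau q_n)Z+v_n$. Suppose that always

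$$2\sum_np_n^2\le s_1,\qquad 2\sum_nq_n^2\le s_2.$$

Let $Q_\tau$ be the joint law of the auxiliary randomness and the observations.

(a) We have $\mathrm{KL}(Q_1\|Q_0)\le\frac h2s_2\min\{1,s_1+s_2\}$.

(b) Suppose $s_2\le s_1$ and $48hs_1s_2\le1$. If two distributions $\nu_0,\nu_1$ on $[0,1]$ have equal moments of all orders below $M$, then

$$\mathrm{TV}\Big(\int Q_\tau\,d\nu_0(\tau),\ \int Q_\tau\,d\nu_1(\tau)\Big)\le2^{-M}.$$

*Proof.* We first simulate the procedure, without knowing $\tau$ or $Z$, from

$$Y_1=\sqrt{s_1}Z+V_1,\qquad Y_2=\tau\sqrt{s_2}Z+V_2,$$

where $V_1,V_2$ are independent standard Gaussian vectors.

Let $Y\sim\mathcal N(\sqrt s\,z,I)$ and $0\le s'\le s$. Rotating $Y$ together with a fresh standard Gaussian vector splits it into independent vectors with laws $\mathcal N(\sqrt{s'}z,I)$ and $\mathcal N(\sqrt{s-s'}z,I)$.

At step $n$, split off a piece with $s'=2p_n^2$ from what remains of $Y_1$, and a piece with $s'=2q_n^2$ from what remains of $Y_2$. Multiply the pieces by the signs of $p_n$ and $q_n$, taking the sign of zero to be one. Add them and divide by $\sqrt2$. Given $Z$ and the past, the result has the law of the $n$th observation and is independent of the two remainders. By induction, the simulation is exact. It therefore suffices to prove both bounds for $(Y_1,Y_2)$.

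The $h$ coordinate pairs of $(Y_1/\sqrt{1+s_1},Y_2)$ are independent with law $\mathcal N(0,I+\Gamma_\tau)$, where

$$\Gamma_\tau=\begin{pmatrix}0&\tau\rho\\ \tau\rho&\tau^2s_2\end{pmatrix},\qquad\rho^2=\frac{s_1s_2}{1+s_1}.$$

(a) By $\log(1+x)\ge x/(1+x)$, the relative entropy is

$$\frac h2\Big[s_2-\log\Big(1+\frac{s_2}{1+s_1}\Big)\Big]\le\frac h2\,s_2\,\frac{s_1+s_2}{1+s_1+s_2}.$$

(b) Let $\ell_\tau$ be the likelihood ratio with respect to $\tau=0$. Since $\|\Gamma_\tau\|\le2\sqrt{s_1s_2}<1$, Gaussian integration gives

$$\mathbb E_0[\ell_\tau\ell_{\tau'}]=\det(I-\Gamma_\tau\Gamma_{\tau'})^{-h/2}=f(\tau\tau'),\qquad f(t)=\big(1-2\rho^2t-(s_2^2-\rho^4)t^2\big)^{-h/2}.$$

For complex $|t|\le4$, we have $|2\rho^2t+(s_2^2-\rho^4)t^2|\le24s_1s_2\le1/(2h)$. Thus $f$ is analytic on this disk, with $|f|\le(1-\frac1{2h})^{-h/2}\le\sqrt2$. Its Taylor coefficients satisfy $|f_i|\le\sqrt2\,4^{-i}$. With $\mu=\nu_0-\nu_1$, the Cauchy–Schwarz inequality gives

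$$4\,\mathrm{TV}^2\le\mathbb E_0\Big(\int\ell_\tau\,d\mu\Big)^2=\sum_{i\ge M}f_i\Big(\int\tau^i\,d\mu\Big)^2\le2\cdot4^{-M}.\qquad∎$$

**Lemma 10 (Elementary lower bounds).**

(i) We have $\mathcal R_{\rm cvx},\mathcal D\gtrsim\min\{N,m\sqrt N\}$.

(ii) If $k$ exceeds a universal constant, then $\mathcal R_{\rm cvx}\gtrsim\min\{N,\sqrt k\}$ and $\mathcal D\gtrsim\min\{N,k^{1/4}\sqrt N\}$.

*Proof.* (i) In a linear bandit with actions $[-1,1]^d$ and unit Gaussian noise, every policy has expected regret at least $e^{-2}d\sqrt N/8$ for some parameter $\vartheta\in\{\pm N^{-1/2}\}^d$ (Lattimore and Szepesvári, 2020, Theorem 24.1).

Take $d=\min\{m-1,\lfloor\sqrt N/4\rfloor\}$, $c=0$ and $u=(1,a)$ with $a\in[-1,1]^d$. Use the single output $\frac12+\vartheta^\top a\in[\frac14,\frac34]$. Then $D_N$ is the linear bandit regret, and $R_N\ge D_N/2$.

(ii) Take $c=0$ and $u=(1,a)$ with $a\in[0,1]$. Let $Z\sim\mathcal N(0,I_k)$ and

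$$Bu=\sqrt{\varepsilon/k}\,(\tau-a)Z,\qquad\tau\in\{0,1\},\qquad\varepsilon=\min\{1/4,\sqrt k/(6N)\}.$$

Lemma 9(a) with $s_1=s_2=2N\varepsilon/k$ gives $\mathrm{KL}\le1/9$, so $\mathrm{TV}\le1/4$ by Pinsker's inequality. For one value of $\tau$, with probability at least $3/8$, at least half of the steps thus have $|a_n-\tau|\ge1/2$.

For large $k$, we have $\|Z\|^2/k\in[\frac14,4]$ with probability at least $7/8$. In that case $B$ is admissible, $\varphi^\star=0$, and each of these steps has $\varphi(u_n)\ge\varepsilon/16$. Hence $\mathcal R_{\rm cvx}\gtrsim N\varepsilon$ and $\mathcal D\gtrsim N\sqrt\varepsilon$. ∎

### 5.3 A lower bound for general action sets

In the hard problem, the policy selects an operating mode and a quantized input. Only one mode has an offset that the quantized input can cancel.

**Theorem 11 (General lower bound).** If $m\ge32$ and $k\ge16m$, then

$$\mathcal R\gtrsim\frac{\min\{N,m^{3/2}\sqrt k\}}{\log^2m},\qquad\mathcal D\gtrsim\frac{\min\{N,m^{3/4}k^{1/4}\sqrt N\}}{\log m}.$$

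This holds even for a finite action set with $c=0$ and $\varphi^\star=0$.

*Proof.* Let $d=\lfloor m/2\rfloor$, $M=\lceil\log_2(8d)\rceil$ and $\varepsilon=\min\{1/4,\ d^{3/2}\sqrt k/(40N)\}$.

Let $\nu_0$ give mass $2^{1-M}\binom Ml$ to $l/M$ for each even $l\in\{0,\dots,M\}$. Define $\nu_1$ in the same way with odd $l$. Their moments of order below $M$ agree, because the $M$th finite difference of a polynomial of lower degree vanishes.

The actions are $u=(e_i,x)$, where $e_i\in\mathbb R^d$ is a coordinate vector and $x\in(\operatorname{supp}\nu_1)^d$. The output is

$$Bu=\sqrt{\varepsilon/(kd)}\ Z(\xi_i-x),$$

where $Z\in\mathbb R^{k\times d}$ is standard Gaussian and $\xi_1,\dots,\xi_d\in[0,1]^d$. This expression is linear in $u$.

Fix a policy, and let $N_i$ count the uses of mode $i$. Under $\mathbb P_0$, let all entries $\xi_{ij}$ be independent with law $\nu_0$. Choose $i$ with $\mathbb E_0N_i\le N/d$. The event $\mathcal A=\{N_i\le8N/d\}$ then has $\mathbb P_0(\mathcal A)\ge7/8$. Under $\mathbb P_1$, let the entries of this one vector $\xi_i$ have law $\nu_1$ instead.

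We pass from $\mathbb P_0$ to $\mathbb P_1$ by changing the law of one entry $\tau=\xi_{ij}$ at a time. To decide whether $\mathcal A$ occurs, we may halt the policy just before it would use mode $i$ more than $8N/d$ times. Regard all other entries of $\xi$, and all columns of $Z$ except $Z_j$, as auxiliary randomness. After their contribution is subtracted, the action $(e_{i_n},x_n)$ gives the observation $(p_n+\tau q_n)Z_j+v_n$, with

$$p_n=\sqrt{\frac{\varepsilon}{kd}}\big(\xi_{i_nj}\mathbf 1_{\{i_n\ne i\}}-x_{nj}\big),\qquad q_n=\sqrt{\frac{\varepsilon}{kd}}\,\mathbf 1_{\{i_n=i\}}.$$

We may take $s_1=2N\varepsilon/(kd)$ and $s_2=16N\varepsilon/(kd^2)$. Then $s_2\le s_1$ and $ks_1s_2\le1/50$. By Lemma 9(b), each change alters the probability of $\mathcal A$ by at most $2^{-M}$. Therefore

$$\mathbb P_1(\mathcal A)\ge7/8-d\,2^{-M}\ge3/4.$$

By (5), all singular values of $Z$ lie in $[\sqrt k/2,2\sqrt k]$ with probability at least $3/4$. On this event, $\varphi\le4\varepsilon\le1$.

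Under $\mathbb P_1$, the action $(e_i,\xi_i)$ has zero loss. In any other mode $i'$, each coordinate of $\xi_{i'}-x$ has magnitude at least $1/M$, so the loss on this event is at least $\varepsilon/(4M^2)$. On $\mathcal A$, other modes are used at least $N/2$ times. With probability at least $1/2$, the matrix $B$ is thus admissible and

$$R_N\ge\frac{N\varepsilon}{8M^2},\qquad D_N\ge\frac{N\sqrt\varepsilon}{4M}.\qquad∎$$

### 5.4 A lower bound for convex problems

In the next construction, actions are cheap only near an unknown subspace. A policy with small regret cannot learn enough about this subspace to explore many directions within it. Without such exploration, it cannot locate the minimizer.

**Theorem 12 (Convex lower bound).** There is a universal $m_0\ge32$ such that, for $m\ge m_0$ and $k\ge16m$,

$$\mathcal R_{\rm cvx}\gtrsim\min\big\{N,\ m^{3/2}\sqrt k,\ (m^2N(N+k))^{1/3}\big\}.$$

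*Proof.* Let $d=\lfloor(m-1)/2\rfloor$, $h=\lfloor k/2\rfloor$ and $\lambda=1/1300$. Define $\varepsilon$ and $S$ by

$$\varepsilon N=\min\Big\{\frac N{1000},\ \frac{d^{3/2}\sqrt h}4,\ \frac{(d^2N(N+k))^{1/3}}5\Big\},\qquad S=\frac{\varepsilon N}d.$$

We show $\mathcal R_{\rm cvx}\gtrsim\varepsilon N$. If $S<9$, this follows from Lemma 10(i), so assume $S\ge9$.

The actions are $u=(1,a,x)$ with $a,x\in\mathbb R^d$, $\|a\|\le3$ and $\|x\|\le9$. Set

$$c(u)=\lambda\varepsilon\|a\|^2,\qquad Bu=\sqrt{\lambda/h}\begin{pmatrix}Z(\Xi a-x)\\ (1-\varepsilon\vartheta^\top a)Z_0\end{pmatrix}.$$

The entries of $Z\in\mathbb R^{h\times d}$ and $Z_0\in\mathbb R^h$ are $\mathcal N(0,1)$. Those of $\Xi\in\mathbb R^{d\times d}$ and $\vartheta\in\mathbb R^d$ are $\mathcal N(0,1/d)$. All entries are independent.

Suppose, for a contradiction, that some policy has $\mathbb E[R_N]\le\lambda\varepsilon N/25000$ for every admissible $B$.

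We will twice use the data-processing bound $Q_1(E)\log(1/Q_0(E))\le\mathrm{KL}(Q_1\|Q_0)+\log2$. For $d\ge20$, it gives

$$\mathrm{KL}(Q_1\|Q_0)\le d/20\ \text{ and }\ Q_0(E)\le e^{-d}\quad\Longrightarrow\quad Q_1(E)\le0.1. \tag{6}$$

*Step 1: Consequences of small regret.* Put $\kappa=\|Z_0\|^2/h$. Let $\mathcal E$ be the event that the singular values of $Z$ lie in $[\sqrt h/2,2\sqrt h]$ and that

$$\|\Xi\|\le3,\qquad\|\vartheta\|\le2,\qquad|\kappa-1|\le1/200.$$

By (5), $\mathbb P(\mathcal E)\ge0.9$ if $m_0$ is large. On $\mathcal E$, we have $\varphi\le\lambda(4\cdot18^2+2)\le1$. The minimizer is $(1,a^\star,\Xi a^\star)$, where

$$a^\star=\frac{\kappa\,\vartheta}{1+\kappa\varepsilon\|\vartheta\|^2},\qquad\|a^\star-\vartheta\|\le\frac1{50},$$

and every action satisfies

$$\varphi(u)-\varphi^\star\ge\lambda\big(\tfrac14\|\Xi a-x\|^2+\varepsilon\|a-a^\star\|^2\big).$$

Let $\bar a=\frac1N\sum_na_n$. The regret bound gives $\mathbb E[\mathbf 1_{\mathcal E}\|\bar a-a^\star\|^2]\le1/25000$. By averaging over coordinates, it also gives a fixed index $j$ with

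$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_nr_n^2\Big]\le\frac{4S}{25000},\qquad r_n=\xi^\top a_n-x_{nj},$$

where $\xi^\top$ is row $j$ of $\Xi$. By Markov's inequality, the event

$$\mathcal A=\Big\{\sum_nr_n^2\le S,\quad\|\vartheta\|\le2,\quad\|\bar a-\vartheta\|\le\tfrac1{25}\Big\}$$

has probability at least $0.7$.

*Step 2: The policy explores few directions.* Let

$$\Phi=\log\det\Big(I+S^{-1}\sum_na_na_n^\top\Big).$$

Column $Z_j$ contributes $\sqrt{\lambda/h}\,r_nZ_j$ to the observation. Define a modified experiment $Q_\tau$ in which it contributes $\tau q_nZ_j$. Here $q_n=\sqrt{\lambda/h}\,r_n$ as long as $\sum_{i\le n}r_i^2\le S$, and $q_n=0$ afterwards. All variables other than $Z_j$ and the noise of the first output block are auxiliary.

The experiment $Q_1$ coincides with the original one until the cutoff, so both assign the same probability to subevents of $\mathcal A$. Lemma 9(a) with $s_1=0$ and $s_2=S/h$ gives $\mathrm{KL}(Q_1\|Q_0)\le S^2/(2h)\le d/20$.

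Under $Q_0$, the actions are independent of $\xi$. Conditionally on the actions, Gaussian integration gives

$$Q_0\Big(\sum_nr_n^2\le S\Big)\le e^{d/2}\,\mathbb E_\xi\exp\Big(-\frac d{2S}\sum_nr_n^2\Big)\le e^{(d-\Phi)/2}.$$

Hence $Q_0(\mathcal A\cap\{\Phi>3d\})\le e^{-d}$. By (6), $\mathbb P(\mathcal A\cap\{\Phi\le3d\})\ge0.6$.

*Step 3: Weak side information predicts $\vartheta^\top a_n$.* Let $w_n=\vartheta^\top a_n+\zeta_n$, with independent $\zeta_n\sim\mathcal N(0,S/d)$. These variables are not shown to the policy. Define

$$K_n=SI+\sum_{i<n}a_ia_i^\top,\qquad\hat\vartheta_n=K_n^{-1}\sum_{i<n}a_iw_i,\qquad\Delta_n=(\vartheta-\hat\vartheta_n)^\top a_n.$$

Put $V_n=\|\vartheta-\hat\vartheta_n\|^2_{K_n}$ and $\omega_n=\|a_n\|^2_{K_n^{-1}}\le9/S\le1$. We have

$$K_{n+1}(\vartheta-\hat\vartheta_{n+1})=K_n(\vartheta-\hat\vartheta_n)-a_n\zeta_n.$$

The Sherman–Morrison formula then gives the classical least-squares recursion (Lai and Wei, 1982)

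$$V_{n+1}=V_n-2\zeta_n\Delta_n+\omega_n\zeta_n^2-\frac{(\Delta_n-\omega_n\zeta_n)^2}{1+\omega_n}.$$

Condition on $\vartheta$ and all actions, which are independent of $\zeta$. Averaged over $\zeta_n$, the increment of $V_n$ is $(\omega_nS/d-\Delta_n^2)/(1+\omega_n)$. Moreover, $V_0=S\|\vartheta\|^2$, $V_N\ge0$ and $\sum_n\frac{\omega_n}{1+\omega_n}\le\sum_n\log(1+\omega_n)=\Phi$. Thus

$$\mathbb E_\zeta\sum_n\Delta_n^2\le2\big(S\|\vartheta\|^2+S\Phi/d\big),$$

which is at most $14S$ on $\mathcal A\cap\{\Phi\le3d\}$. Consequently, the event

$$\mathcal A'=\mathcal A\cap\Big\{\Phi\le3d,\ \sum_n\Delta_n^2\le140S\Big\}$$

has probability at least $0.5$.

*Step 4: The policy cannot locate $\vartheta$.* Let $\pi_n$ be $\hat\vartheta_n^\top a_n$ clipped to $[-6,6]$. Starting again from the original experiment, define $Q_\tau$ by replacing the second output block with $(p_n+\tau q_n)Z_0$, where

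$$p_n=\sqrt{\lambda/h}\,(1-\varepsilon\pi_n),\qquad q_n=\sqrt{\lambda/h}\ \varepsilon(\pi_n-\vartheta^\top a_n).$$

We reset $q_n$ to zero once $\sum_{i\le n}(\pi_i-\vartheta^\top a_i)^2>140S$. All variables other than $Z_0$ and the noise of the second block are auxiliary.

On $\mathcal A'$ we have $|\vartheta^\top a_n|\le6$, so $|\pi_n-\vartheta^\top a_n|\le|\Delta_n|$ and no reset occurs. Hence $Q_1(\mathcal A')=\mathbb P(\mathcal A')\ge0.5$. Lemma 9(a) with $s_1=N/h$ and $s_2=\varepsilon^2S/h$ gives

$$\mathrm{KL}(Q_1\|Q_0)\le\frac{\varepsilon^2S}2\min\Big\{1,\frac{2N}h\Big\}\le\frac{7\varepsilon^3N^2}{2d(N+k)}\le\frac d{20}.$$

Under $Q_0$, the action $a_n$ is a function of $w_0,\dots,w_{n-1}$ and of variables independent of $(\vartheta,\zeta)$. Given these variables and all $w_n$, the vector $\vartheta$ is therefore Gaussian with precision matrix $(d/S)K_N$. Its density is at most $(d/(2\pi))^{d/2}e^{\Phi/2}$. A ball of radius $1/25$ has volume at most $(2\pi e/d)^{d/2}25^{-d}$. It follows that

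$$Q_0(\mathcal A')\le(e^2/25)^d\le e^{-d}.$$

Now (6) gives $Q_1(\mathcal A')\le0.1$, a contradiction. ∎

### 5.5 Proof of Theorem 3

Up to constants, $m\sqrt{N+mk}$ equals $m\sqrt N+m^{3/2}\sqrt k$. Also, $\min\{N,m^2\}\le m\sqrt N$.

For the upper bounds, use Theorem 7 with $\delta=1/N$, so that $\bar m\lesssim m\log N$. Combine it with Theorem 8 and with $R_N,D_N\le N$.

For the lower bounds, recall that $\mathcal R\ge\mathcal R_{\rm cvx}$. If $k<16m$, all three claimed rates are $O(\min\{N,m\sqrt N\})$, and Lemma 10(i) suffices. If $m<m_0$, the two parts of Lemma 10 suffice. In the remaining case, combine Lemma 10(i) with Theorems 11 and 12. ∎

## 6 The optimistic method

The method of Baumgärtner et al. (2026) minimizes the loss jointly over the action and over the admissible parameters $\theta$ with $\|\theta-\mu_n\|_{\Lambda_n}\le\gamma_n$. Here $\mu_n$ is the constrained regularized least-squares estimate and $\Lambda_n$ is the Hessian of the least-squares objective. We now show that a factor $\sqrt k$ is unavoidable for this method.

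Take $\mathcal U=\{0,e_1,\dots,e_m\}$, with $c(0)=1/4$ and $c(e_i)=0$. A matrix is admissible exactly when its columns satisfy $\|b_i\|\le1$. Use unit measurement weights, $\mu_0=0$ and $\Lambda_0=\lambda_0I$, for any $\lambda_0>0$. If $e_i$ has been played $N_i$ times before step $n$, their radius is given by

$$\gamma_n^2=\lambda_0m+k\sum_i\log(1+N_i/\lambda_0)+2\log(1/\delta).$$

Let $\hat b_i$ be the estimated columns. Their confidence theorem states that, with probability at least $1-\delta$, at every step

$$\sum_i(\lambda_0+N_i)\|\hat b_i-b_i\|^2\le\gamma_n^2. \tag{7}$$

**Proposition 13 (Suboptimality of ellipsoidal optimism).** Let $m\ge5$. There is an admissible $B$ for which this method satisfies, with probability at least $1-\delta$,

$$R_N\ge D_N\ge\tfrac12\min\{N,m\sqrt{kN}\}.$$

*Proof.* Let $\Delta=\frac12\min\{1,m\sqrt{k/N}\}$ and $\|b_i\|=\frac12+\Delta$ for all $i$. Each action $e_i$ contributes $\Delta$ to $D_N$ and $\Delta+\Delta^2$ to $R_N$. It suffices to show that the action $0$ is never chosen when (7) holds.

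Suppose it is chosen at step $n<N$. Shrinking one column $\hat b_i$ towards zero by at most $\gamma_n/\sqrt{\lambda_0+N_i}$ gives a feasible parameter. The resulting loss of $e_i$ must be at least $1/4$, so

$$\frac{\gamma_n}{\sqrt{\lambda_0+N_i}}\le\|\hat b_i\|-\frac12\le\min\Big\{\frac12,\ \Delta+\|\hat b_i-b_i\|\Big\}\qquad\text{for all }i.$$

The first bound gives $\lambda_0+N_i\ge4\gamma_n^2\ge4\lambda_0m$, and hence $\gamma_n^2\ge km$. Squaring the second bound, summing over $i$ and using (7) gives

$$m\gamma_n^2\le2\Delta^2(\lambda_0m+n)+2\gamma_n^2\le2\Delta^2n+\tfrac52\gamma_n^2 .$$

Thus $n\ge m^2k/(4\Delta^2)\ge N$, a contradiction. ∎

## 7 Illustrative examples

The two-output example of Baumgärtner et al. (2026) has a scalar action and an affine model, so $m=2$. For two features and $k$ outputs, Theorem 3 gives the rate $\min\{N,\sqrt{N+k}\}$. Additional outputs thus leave the rate unchanged until they outnumber the experiments.

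All regimes appear when $k=m^4$. The following table omits constants and logarithms.

| Horizon | $\mathcal R$ | $\mathcal R_{\rm cvx}$ |
|---|---|---|
| $N\le m^3$ | $N$ | $N$ |
| $m^3\le N\le m^{7/2}$ | $N$ | $m^2N^{1/3}$ |
| $m^{7/2}\le N\le m^4$ | $m^{7/2}$ | $m^2N^{1/3}$ |
| $m^4\le N\le m^{17/4}$ | $m^{7/2}$ | $(mN)^{2/3}$ |
| $m^{17/4}\le N\le m^5$ | $m^{7/2}$ | $m^{7/2}$ |
| $N\ge m^5$ | $m\sqrt N$ | $m\sqrt N$ |

In this example, the earlier bounds of Section 1.1 are vacuous up to $N=m^5$. The optimistic method has linear worst-case regret up to $N=m^6$.

## 8 Conclusions and Outlook

For least-squares losses, the minimax regret is that of a single-output linear bandit whose horizon is extended by the number of unknown parameters. Cross-product elimination attains this rate without an accurate model of the outputs. For convex problems with many outputs and short horizons, measurement feedback does better, and the better of the two methods is always optimal up to logarithms.

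Several questions remain open. We have not determined the logarithmic factors, nor the minimax regret for the distance loss on convex problems. Our analysis is restricted to time-invariant problems and does not address computational cost. It would also be of interest to find a lower confidence bound, built from cross products, whose minimization attains the optimal rates.

## Appendix A. Additional Lemmas

Both lemmas are standard. The first is the exchange argument for D-optimal designs (see Madan et al., 2019).

**Lemma 14.** Let $\mathcal V\subset\mathbb R^m$ be nonempty and compact, and let $T\ge2m$. There are $x_1,\dots,x_T\in\mathcal V$ such that $\Lambda=\sum_ix_ix_i^\top$ is invertible on the span of $\mathcal V$ and (2) holds.

*Proof.* Let $r\le m$ be the dimension of the span. The case $r=0$ is trivial. Otherwise, choose the points to maximize $\det\Lambda$ on the span. Fix $u\in\mathcal V$ and put $\omega=\|u\|_{\Lambda^{-1}}^2$. Replacing $x_i$ by $u$ cannot increase the determinant, so

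$$(1+\omega)\big(1-\|x_i\|^2_{\Lambda^{-1}}\big)+(u^\top\Lambda^{-1}x_i)^2\le1.$$

Summing over $i$ gives $(1+\omega)(T-r)+\omega\le T$. Hence $\omega\le r/(T-r+1)\le2m/T$. ∎

**Lemma 15.** Let $G$ have at most $m$ columns and satisfy (3). For a fixed matrix $F$ of rank at most $r$, with probability at least $1-e^{-L}$,

$$\|FG\|^2\le\|F\|^2\big(18(r+m)+8L\big).$$

In particular, $\mathbb E\|FG\|^2\le\|F\|^2(18(r+m)+8)$.

*Proof.* Take $\frac14$-nets of the unit spheres in the range of $F$ and in the domain of $G$, of sizes at most $9^r$ and $9^m$. Then $\|FG\|\le2\max x^\top FGw$, where the maximum is over both nets. By (3), each term exceeds $t\|F\|$ with probability at most $e^{-t^2/2}$. A union bound with $t^2=2(r+m)\log9+2L$ proves the first claim. Integrating the tail proves the second. ∎
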